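# Tensor Methods for Nonlinear Equations Have an Interval of Convergence Orders at Simple Singular Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor methods add a rank one quadratic term to Newton's model, and step to a root of the resulting model or, if there is none, to a minimizer of its norm. Feng, Frank and Schnabel proved multistep superlinear convergence of an ideal and a practical version at a simple singular root, where the Jacobian has rank $n-1$ and the second derivative is nondegenerate along the null vector. This paper asks what the order of that convergence is, and shows that it is not one number. For regular runs, in which the leading terms of the steps stay bounded and do not cancel, the possible orders are exactly $[3/2,\,(1+\sqrt5)/2]$ for the ideal method and $[(1+\sqrt3)/2,\,1.4655\ldots]$ for the practical method started from two points. For each method, one quadratic system in three variables yields every order in the interval. A dense set of these orders occur stably: each is attained, for a suitable system, on open sets of starts and under all small $C^3$ perturbations that keep the root singular. We also show that the left endpoints are lower bounds on the R-order from every start near the root, regular or not. For the practical method this requires the exponent in its safeguard to be at most $7-4\sqrt3$. The earlier results give the lower bounds $1.2247\ldots$ and $1.1447\ldots$.

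## 1 Introduction

This paper concerns the problem

$$\text{given } F:\mathbb R^n\to\mathbb R^n,\ \text{ find } x^*\in\mathbb R^n \text{ such that } F(x^*)=0, \tag{1.1}$$

when $F'(x^*)$ has a one-dimensional null space and $F''(x^*)$ is nondegenerate along it. We call such a root a simple singular root. From suitable starting points, Newton's method approaches it linearly with limiting ratio $\frac12$; see Reddien [15], Decker and Kelley [5], and Griewank [7]. Faster convergence can be obtained by modified Newton steps [10], by deflation [12], or by a homotopy endgame [9]. Dallas and Pollock [4] analyze Anderson acceleration in this setting.

The tensor methods of Schnabel and Frank [17] are general purpose methods that need no warning that the root is singular. They are implemented in TENSOLVE [2], and also perform well on ill-conditioned problems [1]. Their local theory is due to Feng, Frank and Schnabel [6], who study two versions. The ideal method uses the second derivative along the smallest singular vector of the Jacobian, and has two-step Q-order $\frac32$. The practical method interpolates the previous function value, and has three-step Q-order $\frac32$. Per iteration, these results give R-orders of at least $(3/2)^{1/2}$ and $(3/2)^{1/3}$. We know of no better published bounds for these methods.

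We ask which orders of convergence the two methods actually have. For the classical interpolatory iterations the answer is a single algebraic number, the spectral radius of a matrix attached to the method; see Traub [18] and Rice [16]. A tensor method, however, takes two kinds of steps, according to whether its model has a real root. We show that the steps taken when there is no root are the faster kind, and that the method need not settle on either kind as it converges. The two kinds, used alone, have the following orders $\lambda_R$ and $\lambda_V$.

| Method | Lower bound from [6] | $\lambda_R$ | $\lambda_V$ |
|---|---|---|---|
| Ideal | $1.2247\ldots$ | $3/2$ | $(1+\sqrt5)/2=1.6180\ldots$ |
| Practical | $1.1447\ldots$ | $(1+\sqrt3)/2=1.3660\ldots$ | $1.4655\ldots$, the real root of $\lambda^3=\lambda^2+1$ |

For each method we prove three results at simple singular roots. A start of the practical method is a pair of points.

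1. Every run that starts near the root has R-order at least $\lambda_R$, and this is best possible (Theorems 4.3, 4.4 and 6.2). For the practical method this assumes that the safeguard exponent $\epsilon$ is at most $7-4\sqrt3\approx0.07$. For the larger values allowed in [6] we obtain the lower bound $\sqrt{2/(1+\epsilon)}$.
2. For $C^3$ systems, the orders of regular runs, which are defined in Section 5, are exactly the numbers in $[\lambda_R,\lambda_V]$. All of them occur for one quadratic system in three variables (Theorems 5.2 and 6.3).
3. In every dimension $n\ge3$, the stable orders are dense in $[\lambda_R,\lambda_V]$. A stable order occurs on open sets of starts, for every singular system close to a given one (Theorem 6.2).

The two values of $\lambda_R$ are those suggested by the classical error relations for interpolation at a double root in one variable [18]. The difficulty in several variables is that cancellation can throw an iterate away from the null space, as noted in [6]. The other results come from a piecewise linear map that selects the kind of step. In our examples it is built from the homogeneous part of the planar normal form of Nusse and Yorke [14], whose area preserving case is studied by Lagarias and Rains [11]. Griewank and Osborne [8] earlier found complicated dynamics in Newton's method at irregular singularities. The singularities considered here are of the simplest kind.

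Section 2 states the algorithms and Section 3 fixes notation. Section 4 proves the worst case bounds. Section 5 finds the leading term of each step and the order of a regular run. Section 6 constructs the examples, and Section 7 discusses the scope of the results.

## 2 The ideal and practical tensor methods

Let $F_c$ and $J_c$ be the function value and Jacobian at the current iterate $x^c$. Both methods use a model

$$M(x^c+d)=F_c+J_cd+a\,(p^Td)^2,\qquad \|p\|=1. \tag{2.1}$$

In the ideal method, $p$ is a right singular vector for the least singular value of $J_c$, and $a=\frac12F''(x^c)pp$. In the practical method, with $x^-$ the previous iterate,

$$s=x^--x^c,\qquad p=\frac{s}{\|s\|},\qquad a=\frac{F(x^-)-F_c-J_cs}{\|s\|^2}.$$

The *tensor step* $d_T$ is a global minimizer of $\|M(x^c+d)\|$ of least length. It exists because the minimum of $\|M\|^2$ subject to $p^Td=\beta$ is a nonnegative polynomial in $\beta$. If $J_c$ is injective on $p^\perp$ and $\hat u$ is a unit normal to $J_cp^\perp$, then this constrained minimum is attained at one point and equals the square of

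$$\hat u^T(F_c+\beta J_cp+\beta^2a). \tag{2.2}$$

When $\hat u^Ta\neq0$, the tensor step therefore comes from a root of the quadratic (2.2) if there is one, and from its vertex otherwise. We call $d_T$ a *root step* (R) if $M(x^c+d_T)=0$, and a *vertex step* (V) if not.

**Algorithm 2.1 (ideal).** Given $x^0$, repeatedly take the tensor step of the ideal model.

**Algorithm 2.2 (practical).** Fix $C_1,C_2>0$, $0<\epsilon<\frac13$, $0<\phi_1<\frac13$ and $\phi_2>3$. Given distinct points $x^0$ and $x^1$, at each iteration compute the tensor step $d_T$ of the practical model and

$$d_N=\begin{cases}-J_c^{-1}F_c&\text{if } \|F_c\|\le C_1\,\mathcal K(J_c)^{-1-\epsilon},\\[2pt] -(J_c^TJ_c+C_2\|F_c\|I)^{-1}J_c^TF_c&\text{otherwise,}\end{cases}$$

where $\mathcal K$ is the $l_2$ condition number. Take the step $d_T$ if $\phi_1\|d_N\|<\|d_T\|<\phi_2\|d_N\|$, and take $d_N$ otherwise. □

These are Algorithms 4.0 and 5.0 of [6]. The report version of [6] prints the two branches of the last test in the opposite order; we use the order that its proofs use. We call the sequence of iterates a *run*.

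## 3 Notation and assumptions

The following assumption, which is that of [6], holds throughout. We take $n\ge2$.

**Assumption 3.0** *$F''$ is Lipschitz continuous near $x^*$, $F(x^*)=0$, and $F'(x^*)$ has rank $n-1$. Its unit left and right null vectors $u$ and $v$ satisfy $u^TF''(x^*)vv\ne0$.*

Both algorithms are invariant under translations and under orthogonal changes of the variables and of the equations. Multiplying $F$ by a nonzero constant only changes $C_1$ and $C_2$. So we may take $x^*=0$, write $x=(t,y)$ and $F=(f,G)$ in $\mathbb R\times\mathbb R^{n-1}$, and assume

$$u=v=(1,0),\qquad F'(0)=\begin{pmatrix}0&0\\0&A\end{pmatrix},\qquad q(v)_f=1 .$$

Here $A$ is nonsingular, $q(d)=\frac12F''(0)dd$, and the subscripts $f$ and $G$ denote the two parts of a vector in the range space. Steps are written $d=(\tau,\delta)$. The symbols $O$ and $\Theta$ compare magnitudes, with $\Theta$ denoting bounds in both directions.

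For small $x\neq0$ put

$$e=\|x\|,\qquad r=\|F(x)\|,\qquad \theta=r/e .$$

Subscripts identify the point, as in $e_c$, $r_+$ and $\theta_k$. Taylor's theorem gives

$$f=t^2+O(e\|y\|+e^3),\qquad G=A(y-t^2\kappa)+O(e\|y\|+e^3),\qquad \kappa=-A^{-1}q(v)_G. \tag{3.1}$$

The second relation gives $\|y\|=O(r+t^2)$, and the first then gives $t^2=O(r)$. Hence

$$r=\Theta(t^2+\|y\|),\qquad e^2=O(r),\qquad e=O(\theta),\qquad \|y\|=O(e\theta),\qquad\theta=O(1). \tag{3.2}$$

Let $\sigma_i,u_i,v_i$ be the singular values and vectors of $J=F'(x)$. Then $\sigma_n=O(e)$, and the other singular values are bounded below. From $Jv_n=\sigma_nu_n$ and $J^Tu_n=\sigma_nv_n$,

$$v_n=\pm v+O(e),\qquad u_n=\pm u+O(e). \tag{3.3}$$

The *lower order* and *upper order* of a run converging to $0$ are the lower and upper limits of $(-\log e_k)^{1/k}$. The lower order is the usual R-order; see Cătinaş [3] for a survey of these notions. If the two agree, their common value is the *order* of the run. A run that reaches $0$ stops, and is counted as having infinite order.

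We use the Poincaré–Miranda theorem [13] twice. It states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$th component is negative on one of the two faces normal to the $i$th axis and positive on the other.

## 4 Worst case analysis of the two methods

### 4.1 Introduction

By (3.2), $\theta$ bounds the angle between an iterate and the null space. An iterate with large $\theta$ can be followed by steps that hardly reduce the error. But such an iterate has an error much smaller than $\sqrt r$, so it has already made the progress that those steps fail to make. The proofs keep account of this by measuring progress with the residual.

### 4.2 Analysis of a single step

**Lemma 4.1** *Consider any model (2.1) for which $\eta=\|p-v\|+\|a-q(v)\|+e_c$ is sufficiently small. Every global minimizer $x^+$ of $\|M\|$ satisfies*

$$e_+=O(e_c),\qquad r_+=O\big(e_c^2(\eta+\theta_c)\big).$$

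*Proof.* If $d=O(e_c)$, then

$$F(x^c+d)=F_c+J_cd+\tau^2q(v)+O(e_c\|\delta\|+e_c^3),\qquad a(p^Td)^2=\tau^2q(v)+O(e_c^2\eta).$$

Thus

$$(M-F)(x^c+d)=O(e_c^2\eta+e_c\|\delta\|). \tag{4.1}$$

Taking $d=-x^c$ gives

$$\|M(x^+)\|\le\|M(0)\|=O\big(e_c^2(\eta+\theta_c)\big). \tag{4.2}$$

Now let $d=x^+-x^c$ and $\beta=p^Td$. We have $f(x^c)=O(e_c^2)$, $f'(x^c)=O(e_c)$ and $a_f\ge\frac12$. So the first component of (4.2) gives $\beta^2=O(e_c^2+e_c\|d\|)$. The other components give $\delta=O(e_c+e_c\|d\|+\beta^2)$. Since $\|d\|\le|\beta|+\eta\|d\|+\|\delta\|$, it follows that

$$\|d\|=O\big(e_c+\sqrt{e_c\|d\|}\big),$$

and so $d=O(e_c)$.

Hence (4.1) applies to $d$, and with (4.2) it gives $r_+=O(e_c^2)$. By (3.2), $\delta=y_+-y_c=O(e_c\theta_c)$. A second use of (4.1) and (4.2) gives the result. □

The sign of $p$ does not affect the model, so the lemma also applies when $p$ is near $-v$.

The next lemma is essentially contained in Lemmas 5.1 and 5.4 of [6]. We give a short proof, which bounds the regularized step by the comparison used in [19].

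**Lemma 4.2** *There is $c_0>0$ such that the following hold in Algorithm 2.2 when $x^-$ and $x^c\ne0$ are sufficiently small.*

*(a) If $\theta_c\le c_0e_c^\epsilon$, then $d_N$ is the Newton step and $d_N=-\frac12x^c+O(e_c\theta_c)$.*

*(b) The step taken is nonzero, has length $O(e_c)$, and gives $r_+=O(e_c^2)$.*

*Proof.* We drop the index $c$. Suppose first that $\theta$ is small. Then $t=\Theta(e)$ and $f_t=2t+O(e\theta)$. Block elimination shows that the $(1,1)$ entry of $J^{-1}$ is $\Theta(1/e)$ and that the other entries are $O(1)$. In particular $\mathcal K(J)=\Theta(1/e)$. Since $F-\frac12Jx=(0,\frac12Ay)+O(e^3)$, the Newton step is $-\frac12x+O(e\theta)$. The test $r\le C_1\mathcal K(J)^{-1-\epsilon}$ holds if $\theta\le c_0e^\epsilon$ with $c_0$ small. This proves (a).

If the test holds, then $r=O(\sigma_n^{1+\epsilon})=O(e^{1+\epsilon})$. So $\theta$ is small, $d_N=O(e)$, and $F+Jd_N=0$.

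If the test fails, $d_N$ minimizes $\|F+Jd\|^2+\nu\|d\|^2$ with $\nu=C_2r$. Comparison with $d=-x$ gives $\|d_N\|^2\le e^2+O(e^4/\nu)=O(e^2)$. Also

$$u_i^T(F+Jd_N)=\frac{\nu}{\sigma_i^2+\nu}\,u_i^TF .$$

This is $O(r^2)$ for $i<n$. For $i=n$ its magnitude is at most $|u_n^TF|\le\sigma_ne+O(e^2)$.

In both cases, therefore, $F+Jd_N=O(e^2)$ and $F(x+d_N)=O(e^2)$. If $d_N$ were zero we would have $\theta=O(e)$, and (a) would give a contradiction.

Finally, an accepted tensor step has length $\Theta(\|d_N\|)$. As $a$ is bounded, $M-F=O(e^2)$ at both $0$ and $x^+$. So $\|M(x^+)\|\le\|M(0)\|$ gives $r_+=O(e^2)$. □

### 4.3 Local convergence of Algorithms 2.1 and 2.2

**Theorem 4.3** *Let Assumption 3.0 hold. There is a constant $C$ such that, for $x^0$ sufficiently close to $x^*$, Algorithm 2.1 converges to $x^*$ and*

$$\|F(x^{k+1})\|\le C\|F(x^k)\|^{3/2}\qquad\text{for all } k\ge0 .$$

*In particular its R-order is at least $\frac32$.*

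*Proof.* By (3.3), Lemma 4.1 applies with $\eta=O(e_k)=O(\theta_k)$. It gives $e_{k+1}=O(e_k)$ and $r_{k+1}=O(e_kr_k)=O(r_k^{3/2})$. If $r_0$ is small, the residuals decrease, and $e^2=O(r)$ keeps the iterates in the region where these estimates hold. □

**Theorem 4.4** *Let Assumption 3.0 hold. For $x^0\neq x^1$ sufficiently close to $x^*$, Algorithm 2.2 converges to $x^*$ with R-order at least*

$$\lambda=\min\left\{\frac{1+\sqrt3}{2},\ \sqrt{\frac{2}{1+\epsilon}}\right\}.$$

*This equals $(1+\sqrt3)/2$ when $\epsilon\le7-4\sqrt3$.*

*Proof.* We derive the estimates while the iterates stay in a small ball about $0$, and check at the end that they do stay there. The letter $C$ denotes constants independent of $k$ and of the start.

Call $k\ge1$ *good* if $\theta_k\le c_0e_k^\epsilon$. Put $\rho_k=-\log r_k$ and $\alpha_k=-\log e_k$. Put $g_k=-\log\theta_k$ if $k$ is good, and $g_k=0$ otherwise. We claim that for $k\ge1$,

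$$\rho_{k+1}\ge2\alpha_k+\min(g_{k-1},g_k)-C. \tag{4.3}$$

Unless $k-1$ and $k$ are both good, this is Lemma 4.2(b). Suppose both are good. By Lemma 4.2(a) and the acceptance test, $s=x^{k-1}-x^k$ has length $\Theta(e_{k-1})$. Its $y$ part is $O(r_{k-1}+r_k)=O(r_{k-1})$. Hence $p=\pm v+O(\theta_{k-1})$. Also $a=q(p)+O(e_{k-1})$, so Lemma 4.1 applies with $\eta=O(\theta_{k-1})$ and gives

$$F(x^k+d_T)=O\big(e_k^2(\theta_{k-1}+\theta_k)\big).$$

By (3.2), $\|x^k+d_T\|/e_k$ is small. So $\|d_T\|/\|d_N\|$ is close to 2 and the tensor step is accepted. This proves (4.3).

From (3.2) and Lemma 4.2(b), we have $\sqrt{r_k}=O(\theta_k)$ and, for $k\ge2$, $\sqrt{r_k}=O(e_{k-1})=O(\theta_{k-1})$. Therefore

$$0\le g_{k-1},\,g_k\le\tfrac12\rho_k+C. \tag{4.4}$$

Define $W_k=\rho_k+2(\lambda-1)g_{k-1}$. By (4.4), $\rho_k\le W_k\le\lambda\rho_k+C$.

If $k$ is good, then $\alpha_k=\rho_k-g_k$, and (4.3) gives

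$$W_{k+1}\ge2\rho_k-(4-2\lambda)g_k+\min(g_{k-1},g_k)-C .$$

The right side decreases in $g_k$, because $4-2\lambda>1$. Replace $g_k$ by its upper bound in (4.4). Since $2\lambda(\lambda-1)\le1$, we obtain

$$W_{k+1}\ge\lambda\rho_k+g_{k-1}-C\ge\lambda W_k-C .$$

If $k$ is not good, then $\alpha_k\ge\rho_k/(1+\epsilon)-C$. So $W_{k+1}\ge\lambda^2\rho_k-C$, and again $W_{k+1}\ge\lambda W_k-C$.

Thus $W_k-C/(\lambda-1)$ grows by a factor of at least $\lambda$ at every step, provided $W_1=\rho_1$ is large. Since $e_{k+1}=O(e_k)$, (3.2) applies to each new iterate and gives $e_{k+1}^2=O(\exp(-W_{k+1}/\lambda))$. By induction the iterates stay in the ball, and they converge with the stated order. □

## 5 Local convergence analysis of regular runs

### 5.1 Introduction

From now on $F$ is also of class $C^3$. Define

$$Hy=F''(0)\,v\,(0,y),\qquad b=\tfrac16F'''(0)vvv .$$

We will see that the slope $y/t$ of a new iterate has size $t_+$ after a root step, and size $t_c$ after a vertex step. The following definitions record this.

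A *marked point* is a point $(t,y)$ with $t\ne0$, together with a *label* $\chi\in\{0,1\}$ and a real *scale* $\ell\neq0$, where $\ell=t$ if $\chi=1$. Its *shape* is $\omega=y/(t\ell)$. The result of a tensor step is marked by

$$(\chi_+,\ell_+)=\begin{cases}(1,t_+)&\text{after a root step,}\\ (0,t_c)&\text{after a vertex step.}\end{cases} \tag{5.1}$$

A *state* of the ideal method is a marked point $x^c$. A state of the practical method is a pair of marked points $x^-,x^c$, with $\ell_c=t_-$ if $\chi_c=0$. For $0<h<1$, a state is *$h$-small* if

- each of its points has $|\ell|\le h^3$;
- each of its points with label 0 has $|\ell|^{5/2}\le|t|\le h|\ell|$;
- in the case of a pair, $|t_c|\le h|t_-|$.

To each state we attach a scale $\ell$, a number $\iota\in\{0,1\}$, a vector $w$ and a number $\zeta$. For the ideal method, $\ell=\ell_c$, $\iota=1$, and

$$w=H(2\chi_c\kappa-\omega_c)+\chi_cb,\qquad \zeta=\big(H(2\chi_c\kappa-\tfrac12\omega_c)+\tfrac32\chi_cb\big)_f. \tag{5.2}$$

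For the practical method, $\ell=\ell_-$, $\iota=\chi_-(1-\chi_c)$, and

$$w=H(\omega_--\iota\omega_c)+\chi_-b,\qquad \zeta=\big(H(\omega_--\tfrac12\iota\omega_c)+\chi_-b\big)_f. \tag{5.3}$$

The vector $w$ will be the leading coefficient of $M(0)$, and $\zeta$ that of $\partial_tM_f(0)$. In an $h$-small state,

$$|t_c|\le|\ell_c|\le|\ell|,\qquad \ell_c/\ell=\iota+O(h). \tag{5.4}$$

A state is *$L$-regular* if its shapes have norm at most $L$, if $|w_f|\ge1/L$, and if $|\zeta|\ge1/L$ when $\ell w_f>0$. A run is *regular* if, from some iteration on, it takes tensor steps and its states are $L$-regular for one $L$ and $h_k$-small with $h_k\to0$. Its *pattern* is the sequence of letters R and V that names these steps.

### 5.2 Analysis of root steps and vertex steps

In the next lemma, $o(1)$ denotes terms that tend to zero with $h$, uniformly over $h$-small $L$-regular states.

**Lemma 5.1** *Fix $L$ and let $h$ be sufficiently small. Consider an $h$-small $L$-regular state. If $\ell w_f<0$, the tensor step is a root step, and*

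$$t_+=t_c\sqrt{-\ell w_f}\,(1+o(1)),\qquad \omega_+=\kappa+\frac{A^{-1}w_G}{w_f}+o(1). \tag{5.5}$$

*If $\ell w_f>0$, it is a vertex step, and*

$$t_+=t_c\ell\,(\zeta+o(1)),\qquad\omega_+=-\frac{A^{-1}w_G}{\zeta}+o(1). \tag{5.6}$$

*In both cases the new state is $h$-small and depends continuously on the old one. For the practical method, the tensor step is accepted.*

*Proof.* **The tensor term.** Let $p$ be parallel to $(1,\xi)$, and write the tensor term as $\hat a(\tau+\xi^T\delta)^2$, where $\hat a=a/(1+\|\xi\|^2)$. Put $q_c=\frac12F''(x^c)vv$.

For the ideal method, the last $n-1$ rows of $J_cv_n=\sigma_nu_n$ and (3.3) give $G_t+G_y\xi=O(t_c^2)$. Here $G_t=-2t_cA\kappa+O(t_c\ell)$ and $G_y=A+O(t_c)$. Hence

$$\xi=\ell(2\chi_c\kappa+o(1)),\qquad \hat a=q_c+H\xi+o(\ell).$$

For the practical method, $s=(t_--t_c)(1,\xi)$ with $t_--t_c=\ell(\chi_-+o(1))$. Expanding $F(x^-)$ about $x^c$, we find

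$$\xi=\ell(\omega_-+o(1)),\qquad \hat a=q_c+H\xi+(t_--t_c)b+o(\ell).$$

In both cases $\xi=O(\ell)$ and $\hat a=q_c+\ell(P+o(1))$. Here $P=2\chi_cH\kappa$ for the ideal method and $P=H\omega_-+\chi_-b$ for the practical method.

**The model near the root.** Lemma 4.1 applies with $\eta+\theta_c=O(\ell)$. By (3.2), all global minimizers of $\|M\|$ lie in a box

$$|t|\le K_1|t_c|\,|\ell|^{1/2},\qquad\|y\|_\infty\le K_2t_c^2|\ell|. \tag{5.7}$$

We choose the constants, depending on $L$ but not on $h$, so that also $K_1^2>|w_f|+1$ and $K_2>K_1^2\|\kappa\|+\|A^{-1}w_G\|+1$.

On this box, $\tau=-t_c(1+o(1))$, and $\delta=-t_c\ell(\iota\omega_c+o(1))$ by (5.4). Expansion about $x^c$ gives

$$F=F_c+J_cd+\tau^2q_c+\tau H\delta+\tau^3b+o(t_c^2\ell),$$

$$\partial_tF=J_cv+2\tau q_c+H\delta+3\tau^2b+o(t_c\ell).$$

Since $\xi^T\delta=O(t_c\ell^2)$, it follows that

$$M-F=t_c^2\ell\,\big(P-\iota H\omega_c+(t_c/\ell)b+o(1)\big),$$

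$$\partial_t(M-F)=-2t_c\ell\,\big(P-\tfrac12\iota H\omega_c+\tfrac32(t_c/\ell)b+o(1)\big).$$

The ratio $t_c/\ell$ is $\chi_c+o(1)$ for the ideal method and $o(1)$ for the practical method. Using (3.1), (5.2) and (5.3), we obtain on the box

$$M_f=t^2+t_c^2\ell(w_f+o(1)),\qquad M_G=A(y-t^2\kappa)+t_c^2\ell(w_G+o(1)). \tag{5.8}$$

The derivatives satisfy

$$\begin{aligned}\partial_tM_f&=2t-2t_c\ell(\zeta+o(1)),&\qquad\partial_yM_f&=O(t_c),\\ \partial_tM_G&=O(t_c|\ell|^{1/2}),&\partial_yM_G&=A+O(t_c).\end{aligned} \tag{5.9}$$

**The case $\ell w_f<0$.** Cut the box along $t=0$. By (5.8), the Poincaré–Miranda theorem applies to $(M_f,A^{-1}M_G)$ on each half. So $M$ has a root with each sign of $t$, and every root has $t^2=-t_c^2\ell(w_f+o(1))$.

The squared distance from a root to $x^c$ is $t_c^2-2tt_c+O(t_c^2\ell)$, and $tt_c=\Theta(t_c^2|\ell|^{1/2})$. Hence the nearer root has $tt_c>0$. This gives $t_+$, and the equation $M_G=0$ gives $\omega_+=y_+/t_+^2$ as in (5.5).

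**The case $\ell w_f>0$.** Now $M_f>0$ on the box, so $M$ has no root. At a global minimizer, stationarity of $\|M\|^2$ in $y$ and (5.9) give $M_G=O(t_c)M_f$. Stationarity in $t$ then gives

$$\partial_tM_f=O(t_c^2|\ell|^{1/2})=o(t_c\ell),$$

and so $t_+=t_c\ell(\zeta+o(1))$. Both $M_G$ and $t_+^2$ are $o(t_c^2\ell)$. Thus (5.8) gives $y_+=-t_c^2\ell(A^{-1}w_G+o(1))$, and division by $t_+t_c$ proves (5.6).

**The remaining claims.** In both cases $t_+/t_c=O(|\ell|^{1/2})=O(h^{3/2})$. After a vertex step, also $|t_+|\ge t_c^2/(2L)\ge|t_c|^{5/2}$. So the new state is $h$-small.

The data $p,J_c,a$ are close to $\pm v,F'(0),q(v)$. Hence (2.2) applies and has a nonzero leading coefficient. It has two distinct roots in the first case and none in the second, so the step is continuous in the state.

Finally, $\theta_c=O(\ell_c)=O(|t_c|^{2/5})$ and $\epsilon<\frac25$. Lemma 4.2(a) gives $\|d_T\|/\|d_N\|=2+o(1)$, and the step is accepted. □

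The lemma shows that a run which starts in a sufficiently small state, and whose states all remain $L$-regular, is regular. Indeed its scales tend to zero, and so do the ratios $t_{k+1}/t_k$.

### 5.3 The order of a regular run

For the ideal method let

$$B_R=\begin{pmatrix}1&\frac12\\1&\frac12\end{pmatrix},\qquad B_V=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

For the practical method let

$$B_R=\begin{pmatrix}1&0&\frac12\\1&0&\frac12\\0&1&0\end{pmatrix},\qquad B_V=\begin{pmatrix}1&0&1\\1&0&0\\0&1&0\end{pmatrix}.$$

Their spectral radii are the numbers $\lambda_R$ and $\lambda_V$ of Section 1.

**Theorem 5.2** *Let $F\in C^3$ satisfy Assumption 3.0. Let a regular run of either algorithm have pattern $S_{k_0},S_{k_0+1},\ldots$. Then*

$$-\log e_k=\Theta\big(\|B_{S_{k-1}}\cdots B_{S_{k_0}}\|\big), \tag{5.10}$$

*and the lower and upper orders of the run lie in $[\lambda_R,\lambda_V]$. If $S_{k_0},\ldots,S_{k-1}$ contains $i_k$ letters R and $j_k$ changes of letter, then*

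$$\big|\log(-\log e_k)-i_k\log\lambda_R-(k-i_k)\log\lambda_V\big|\le C_0j_k+O(1), \tag{5.11}$$

*where $C_0$ is an absolute constant.*

*Proof.* In this proof let $\alpha_k=-\log|t_k|$ and $g_k=-\log|\ell_k|$. Then $\alpha_k=-\log e_k+O(1)$ and $\alpha_{k-1}\le g_k\le\alpha_k$. Let $\Gamma_k=(\alpha_k,g_k)^T$ for the ideal method and $\Gamma_k=(\alpha_k,g_k,g_{k-1})^T$ for the practical method. By (5.1), (5.5) and (5.6),

$$\Gamma_{k+1}=B_{S_k}\Gamma_k+O(1).$$

In particular $\alpha_{k+1}\ge\frac32\alpha_{k-2}-O(1)$, so $\sum1/\alpha_k$ converges. Every component of $B_{S_k}\Gamma_k$ is at least $\alpha_{k-2}$. Hence, componentwise and for large $k$,

$$(1-C/\alpha_{k-2})\,B_{S_k}\Gamma_k\le\Gamma_{k+1}\le(1+C/\alpha_{k-2})\,B_{S_k}\Gamma_k .$$

The matrices are nonnegative, so these inequalities can be iterated, and the products of the scalar factors converge. The matrices have no zero rows, so finitely many initial factors affect the norm of the product by only a bounded factor. This proves (5.10).

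The matrices have the following positive eigenvectors for the eigenvalues $\lambda_R$ and $\lambda_V$.

| | $B_R$, left | $B_R$, right | $B_V$, left | $B_V$, right |
|---|---|---|---|---|
| Ideal | $(2,1)$ | $(1,1)$ | $(\lambda_V,1)$ | $(\lambda_V,1)$ |
| Practical | $(2\lambda_R,1,\lambda_R)$ | $(\lambda_R,\lambda_R,1)$ | $(\lambda_V^2,1,\lambda_V)$ | $(\lambda_V^2,\lambda_V,1)$ |

A row vector $l$ with $l_1\ge l_2$ satisfies $lB_R\le lB_V$. So the left eigenvectors $l_R$ and $l_V$ satisfy $l_RB_S\ge\lambda_Rl_R$ and $l_VB_S\le\lambda_Vl_V$ for both letters $S$. A product of $k$ factors therefore has norm between constant multiples of $\lambda_R^k$ and $\lambda_V^k$. This gives the bounds on the orders.

Let $\mathbf 1$ be the vector of ones. The right eigenvectors give an absolute constant $C$ such that

$$C^{-1}\lambda_S^i\,\mathbf 1\le B_S^i\,\mathbf 1\le C\lambda_S^i\,\mathbf 1\qquad\text{for all } i\ge0.$$

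Applying this to the $j_k+1$ blocks of equal letters proves (5.11). □

## 6 Analysis of a family of quadratic systems

### 6.1 Introduction

It remains to find which patterns occur. Consider the systems

$$F(t,y)=\big(\,t^2+t\,y[1],\ \ y-t^2\kappa+tKy\,\big), \tag{6.1}$$

where $K$ is a square matrix and $y[1]$ is the first component of $y$. They satisfy Assumption 3.0, with $A=I$, $b=0$ and $Hy=(y[1],Ky)$.

Let $N_R$ and $N_V$ be matrices of order $n-1$ that differ only in their first columns, and let $\kappa$ be the first column of $N_V-N_R$. We choose $K$, describe each marked point by a vector $z$ in place of $\omega$, and define a vector $\bar z$ as follows.

$$\begin{aligned}&\text{Ideal:}&&K=N_V,&&z=2\chi\kappa-\omega,&&\bar z=z_c,&&\zeta=\tfrac12z_c[1]+\chi_c\kappa[1].\\ &\text{Practical:}&&K=-N_V,&&z=\omega,&&\bar z=z_--\iota z_c,&&\zeta=z_-[1]-\tfrac12\iota z_c[1].\end{aligned} \tag{6.2}$$

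The formulas for $\zeta$ follow from (5.2) and (5.3), which also give $w=H\bar z$. When all values of $t$ and all scales are positive, Lemma 5.1 becomes

$$z_+=\begin{cases}N_R\bar z/|\bar z[1]|+o(1)&\text{if }\bar z[1]<0\quad\text{(root step)},\\[2pt] N_V\bar z/\zeta+o(1)&\text{if }\bar z[1]>0\quad\text{(vertex step)}.\end{cases} \tag{6.3}$$

Positivity persists as long as $\zeta>0$ at vertex steps.

Thus, up to positive factors, the ideal method iterates a continuous piecewise linear map. The practical method interleaves two orbits of that map. These interact only when $\iota=1$, that is, just after a root step has been followed by a vertex step.

### 6.2 Stable orders

Call $\lambda$ a *stable order* of an algorithm at $F$ if the following holds for every $\tilde F$ that is sufficiently close to $F$ in $C^3$ near $0$, with $\tilde F(0)=0$ and $\tilde F'(0)$ singular. Every neighborhood of the root contains a nonempty open set of starts whose runs for $\tilde F$ are regular and have order $\lambda$.

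Call *reduced iteration* the iteration on labels and shapes obtained from Lemma 5.1 by taking $\ell>0$ and deleting the $o(1)$ terms.

**Lemma 6.1** *Fix the labels of a state, a compact set $\Omega$ of its shapes with nonempty interior, and a word $S_1\cdots S_N$. Suppose that from every point of $\Omega$ the reduced iteration follows this word, with $w_f\ne0$ at each step and $\zeta>0$ at each vertex step, and ends in the interior of $\Omega$ with the original labels. Then the $N$th root of the spectral radius of $B_{S_N}\cdots B_{S_1}$ is a stable order at $F$.*

*Proof.* By compactness, the hypotheses survive small changes in $A,H,\kappa,b$ together with small errors in each of the $N$ steps, and all states encountered are $L$-regular for one $L$.

A system $\tilde F$ close to $F$ can be normalized as in Section 3 by transformations close to the identity. Its data $A,H,\kappa,b$ are then close to those of $F$. Take $h$ so small that the $o(1)$ terms of Lemma 5.1 for $\tilde F$ are within the allowed errors. By induction, a run from a positive $h$-small state with the given labels and with shapes in $\Omega$ repeats the word forever. It is regular, and (5.10) gives its order.

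To obtain an open set of such starts, let $t_0>0$ be small, with scale $t_0$ or $\sqrt{t_0}$ according to the label. For a pair, let also $t_0^2<t_1<t_0^{3/2}$, with scale $t_1$ or $t_0$. Let the shapes range over the interior of $\Omega$. □

**Theorem 6.2** *For each of Algorithms 2.1 and 2.2:*

*(a) For every $n\ge2$, there is a quadratic system satisfying Assumption 3.0 at which both $\lambda_R$ and $\lambda_V$ are stable orders.*

*(b) For every $n\ge3$, the numbers that are stable orders at some quadratic system satisfying Assumption 3.0 are dense in $[\lambda_R,\lambda_V]$.*

*Proof.* Let $\hat e$ be the first coordinate vector of $\mathbb R^{n-1}$.

(a) Take $N_R=N_V=\hat e\hat e^T$, so that $\kappa=0$. With labels 1, the reduced iteration sends every $\bar z$ near $-\hat e$ to $-\hat e$ by a root step. With labels 0, it sends every $\bar z$ with $\bar z[1]>0$ by a vertex step to $2\hat e$ for the ideal method, and to $\hat e$ for the practical method. Apply Lemma 6.1 to the words RR and VV.

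(b) We take $n=3$. For larger $n$, pad the matrices with zeros, so that each reduced step annihilates the extra components.

Fix integers $m,m'\ge2$. The matrix

$$Q(\psi)=\begin{pmatrix}2\cos\psi&1\\-1&0\end{pmatrix}\qquad\text{satisfies}\qquad Q(\psi)^j\hat e=\frac1{\sin\psi}\begin{pmatrix}\sin(j+1)\psi\\-\sin j\psi\end{pmatrix}. \tag{6.4}$$

The ratio $-\sin((m+1)\psi)/\sin(m\psi)$ runs from $0$ to $\infty$ on the interval $(\frac\pi{m+1},\frac\pi m)$. Choose $\psi_R$ in this interval so that the ratio is 7. Put $\psi_V=\pi/(m'-\frac12)$. For a small $\mu>0$, to be fixed last, let $D=\operatorname{diag}(1,\mu)$ and

$$N_R=Q(\psi_R),\qquad N_V=\mu DQ(\psi_V)D^{-1}=\begin{pmatrix}2\mu\cos\psi_V&1\\-\mu^2&0\end{pmatrix}.$$

Let $z^*=-N_R\hat e$. We first record two facts about iterating (6.3) without the $o(1)$ terms, when each $\bar z$ is the preceding $z_+$ and all factors $\zeta$ are positive.

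*Fact 1.* By (6.4), exactly $m-1$ root steps follow $z^*$, and they end at $(7,1)$. Hence there is a closed ball $\Omega_0$ about $z^*$, independent of $\mu$, from which $m-1$ root steps lead to a vector $(Y,1)$ with $6\le Y\le8$.

*Fact 2.* Let $\bar z$ lie in a fixed compact subset of the open positive quadrant. A vertex step gives a positive multiple of

$$N_V\bar z=\bar z[2]\,D\big(\hat e+O(\mu)\big).$$

Then $j$ further vertex steps give a positive multiple of $D(Q(\psi_V)^j\hat e+O(\mu))$. By (6.4), the first component is positive for $j\le m'-2$ and negative for $j=m'-1$. So there are exactly $m'$ vertex steps, and they end at a positive multiple of $-\hat e+O(\mu)$. The next step is a root step and gives $z^*+O(\mu)$. This is interior to $\Omega_0$ for small $\mu$.

For the ideal method, start in $\Omega_0$ with label 1. At the first vertex step, $\zeta=\frac12Y+\kappa[1]\ge1-2\mu>0$. At the later ones, $\zeta=\frac12\bar z[1]>0$. By the two facts, Lemma 6.1 applies to the word $\mathrm R^{m-1}\mathrm V^{m'}\mathrm R$.

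For the practical method, start in $\Omega_0\times\Omega_0$ with labels $(1,1)$. By Fact 1, $2m-2$ root steps lead to $z_-=(Y,1)$ and $z_c=(Y',1)$, with $Y,Y'\in[6,8]$. The next step is a vertex step, and produces $(1/Y+O(\mu),-\mu^2)$. The step after it has $\iota=1$, and

$$\bar z=\big(Y'-1/Y+O(\mu),\ 1+\mu^2\big),\qquad\zeta=Y'-1/(2Y)+O(\mu)>0.$$

This $\bar z$ also lies in a fixed compact subset of the open positive quadrant. For the rest of the period, $\iota=0$ and $\zeta=\bar z[1]$. So Fact 2 applies to each of the two interleaved sequences, and Lemma 6.1 applies to the word $\mathrm R^{2m-2}\mathrm V^{2m'}\mathrm R^2$.

In both cases, (5.11) shows that the resulting stable order $\lambda$ satisfies

$$\left|\log\lambda-\frac{m\log\lambda_R+m'\log\lambda_V}{m+m'}\right|\le\frac{2C_0}{m+m'} .$$

Letting $m$ and $m'$ grow with any prescribed limit of $m/(m+m')$ proves density. □

Part (a) shows that the order in Theorem 4.3 is best possible, as is the order in Theorem 4.4 for $\epsilon\le7-4\sqrt3$. For $n=2$, the systems used are $(t^2+ty,\ y+ty)$ for the ideal method and $(t^2+ty,\ y-ty)$ for the practical method.

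The orders in part (b) are explicit algebraic numbers. For example, the ideal method with $m=m'=2$ has the stable order $6^{1/4}=1.565\ldots$.

### 6.3 A system with every order

We now choose matrices for which both branches of (6.3) strongly expand directions. The proof is a version of the covering argument for horseshoes; see Zgliczyński and Gidea [20].

**Theorem 6.3** *For either algorithm, let $F:\mathbb R^3\to\mathbb R^3$ be the system given by (6.1) and (6.2) with*

$$N_R=\begin{pmatrix}-1&1\\ \frac1{10}&0\end{pmatrix},\qquad N_V=\begin{pmatrix}1&1\\-\frac1{1000}&0\end{pmatrix}.$$

*Every infinite sequence of letters R and V is the pattern of regular runs that start arbitrarily close to the root. Every number in $[\lambda_R,\lambda_V]$ is the order of such runs. There are also such runs with lower order $\lambda_R$ and upper order $\lambda_V$.*

*Proof.* Write $z=\gamma\,(X,-1)$ and $\bar z=\bar\gamma\,(\bar X,-1)$, and call $X$ the *slope* of the marked point. Put $c_R=\frac1{10}$ and $c_V=\frac1{1000}$. If $\bar\gamma>0$, the step in (6.3) has type $S=\mathrm R$ for $\bar X<0$ and $S=\mathrm V$ for $\bar X>0$. Apart from the $o(1)$ terms, it gives

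$$X_+=\frac{1-1/|\bar X|}{c_S},\qquad \gamma_+=\begin{cases}c_R&\text{if } S=\mathrm R,\\ c_V\,\bar z[1]/\zeta&\text{if } S=\mathrm V.\end{cases} \tag{6.5}$$

Call a state *admissible* if each of its points has $t>0$, $\ell>0$ and $\frac12\le|X|\le2$, with

$$\gamma\in[0.09,\,0.11]\ \text{ if }\chi=1,\qquad \gamma\in[10^{-5},\,0.003]\ \text{ if }\chi=0 .$$

Let $X'$ denote $X_c$ for the ideal method and $X_-$ for the practical method.

In an admissible state $\bar X=X'$, except for the practical method with $\iota=1$. In that case $\gamma_c/\gamma_-\le\frac1{30}$, so $\bar\gamma>0$ and $|\bar X-X'|\le\frac4{29}<\frac17$. Thus the sign of $X'$ always decides the type of step.

At a vertex step, $\zeta>0$ and $\bar z[1]/\zeta\in[\frac1{50},2]$. For the ideal method, the ratio is 2 if $\chi_c=0$. If $\chi_c=1$ it is $\bar z[1]/(\frac12\bar z[1]+2)$, with $\bar z[1]\in[0.045,0.22]$. For the practical method, the ratio is 1 if $\iota=0$. If $\iota=1$ it lies in $[\frac12,2]$, because $|z_c[1]|\le\frac2{15}z_-[1]$.

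Admissible states are therefore $L$-regular for one $L$. By (6.5), for small $h$ the true step from an admissible $h$-small state has two properties.

(i) The new point meets all conditions of admissibility except possibly the one on its slope.

(ii) If $|X'|=\frac12$ then $X_+<-3$, and if $|X'|=2$ then $X_+>3$.

Let a sequence $S_0,S_1,\ldots$ be given. Put $I_k=[-2,-\frac12]$ if $S_k=\mathrm R$, and $I_k=[\frac12,2]$ otherwise. Let $j=1$ for the ideal method and $j=2$ for the practical method.

For each $(X_k)\in\prod_kI_k$ we construct a sequence of marked points. The $j$ starting points have label 1, $\gamma=\frac1{10}$, slopes $X_0,\ldots,X_{j-1}$, and fixed positive values of $t$ that make the state $h$-small. To obtain $x^{k+j}$, take the tensor step, let $\tilde X_{k+j}$ be the slope of the result, and alter its coordinate $y[1]$ so that the slope becomes $X_{k+j}$. This does not change $t$, $\ell$, $\chi$ or $\gamma$. By (i) and Lemma 5.1, all states are admissible and $h$-small, and the step that produces $x^{k+j}$ has type $S_k$.

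The mismatch $\Phi_k=\tilde X_{k+j}-X_{k+j}$ is a continuous function of $X_0,\ldots,X_{k+j}$. By (ii), it is negative when $|X_k|=\frac12$ and positive when $|X_k|=2$. For any $N$, fix the $X_k$ with $k>N$. The Poincaré–Miranda theorem then gives a common zero of $\Phi_0,\ldots,\Phi_N$. Since $\prod_kI_k$ is compact, all the $\Phi_k$ have a common zero. At that zero no point is altered, so the sequence is a true run. It is regular and has the given pattern.

Given $\pi_R\in[0,1]$, use the pattern whose $i$th group consists of $\lfloor\pi_Ri\rfloor$ letters R followed by $i-\lfloor\pi_Ri\rfloor$ letters V. Then $i_k/k\to\pi_R$ and $j_k=O(\sqrt k)$. By (5.11), the order is $\lambda_R^{\pi_R}\lambda_V^{1-\pi_R}$, which takes every value in $[\lambda_R,\lambda_V]$. Alternating blocks of R and V of lengths $1!,2!,3!,\ldots$ give the last assertion. □

## 7 Discussion and conclusions

At a simple singular root, the order of a tensor method is set by the sequence of its root steps and vertex steps, and that sequence depends on both the problem and the start. Two consequences bear on the questions raised in [6]. First, the cancellation that obstructs a one-step error bound does not lower the R-order below that of a run of root steps without cancellation, provided $\epsilon\le7-4\sqrt3$ in the practical method. Second, the intervals for the two methods are disjoint. Every run of the ideal method that starts near the root is therefore asymptotically faster, per iteration, than every regular run of the practical method.

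The upper bound $\lambda_V$ is proved only for regular runs, and some restriction is necessary. For $F=(t^2,y)$ the ideal model is exact near the root, and the method ends in one step. We have not shown that almost every run of a typical problem is regular. Nor do we claim that the starts in Theorem 6.3 have positive measure; the statement about open sets is Theorem 6.2. For $\epsilon>7-4\sqrt3$ we do not know whether Theorem 4.4 is sharp. All results assume exact arithmetic, and patterns with long periods would be visible only in very high precision.

Two questions seem worth pursuing. One is whether uncountably many orders can occur, as the problem varies, on sets of starts of positive measure. The other is to classify the stable orders in two variables, where the constructions of Theorems 6.2(b) and 6.3 are not available.
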